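# Local Search for Clustering with Fair-Center Representation Works for Any Number of Groups, Given a Small Fraction of Extra Centers

Claude

*Autonomous unpublished manuscript*

## Abstract

In the representative $k$-median problem, the facilities are divided into disjoint groups, and each group must supply a prescribed minimum number of centers. Local search with swaps of constant size is known to have an unbounded approximation ratio when the number of groups is unbounded. We show that this failure disappears when the heuristic may open slightly more centers than the optimum it is compared with, and we determine the trade-off exactly. Let the $p$-swap heuristic open $\lceil\beta h\rceil$ centers, and compare it with the best solution with $h$ centers. Both must meet the same lower bounds. Over all metrics, all $h$ and all numbers of groups, the locality gap is

(i) exactly $1+\frac{2}{\beta-1/p}$, which is at most $3$, if $\beta\ge 1+1/p$, and

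(ii) unbounded if $1\le\beta<1+1/p$.

Thus, with an $\varepsilon$ fraction of extra centers, swaps of size $\lceil 1/\varepsilon\rceil$ are necessary and sufficient. The proof turns spare centers into *vouchers*, which pay for cutting long chains of dependent exchanges into small feasible swaps.

## 1 Introduction

The centers of a clustering often serve as a summary of the data. When the data describe people, the summary should contain enough members of every demographic group (Kleindessner, Awasthi, and Morgenstern 2019). Thejaswi, Ordozgoiti, and Gionis (2021) added this requirement to the $k$-median objective. Following Zhang et al. (2024), we call the version with disjoint groups the *representative $k$-median* problem.

**Definition 1 (REP-k-MED)** *The input consists of clients $\mathcal C$ and facilities $\mathcal F$ in a metric space with distance $d$, a partition of $\mathcal F$ into groups $\mathcal G_1,\dots,\mathcal G_\ell$, positive integers $r[1],\dots,r[\ell]$, and a budget $k$ with $\sum_t r[t]\le k\le|\mathcal F|$. Several points may share a location. A set $\mathcal S\subseteq\mathcal F$ is feasible if $|\mathcal S|\le k$ and $|\mathcal S\cap\mathcal G_t|\ge r[t]$ for every $t$. The task is to find a feasible set minimizing $\mathrm{cost}(\mathcal S)=\sum_{j\in\mathcal C}d(j,\mathcal S)$.*

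For $h\ge\sum_t r[t]$, we write $\mathrm{opt}(h)$ for the optimal cost with budget $h$ and the same lower bounds.

A *neighbor* of $\mathcal S$ is a feasible set $\mathcal S'$ with $|\mathcal S'\setminus\mathcal S|\le p$. A feasible set of size $k$ with no cheaper neighbor is *locally optimal*. The $p$-swap heuristic finds such a set.

> **Algorithm 1: The $p$-swap heuristic**
>
> 1. Start from any feasible set $\mathcal S$ of size $k$.
> 2. While $\mathcal S$ has a cheaper neighbor $\mathcal S'$, fill $\mathcal S'$ up to size $k$ with members of $\mathcal S$, and replace $\mathcal S$ by it.
> 3. Return $\mathcal S$.

Local search performs well in experiments (Thejaswi, Ordozgoiti, and Gionis 2021; Thejaswi et al. 2022), but its known guarantees deteriorate as groups are added. Zhang et al. (2024) proved a ratio of $4\ell+5$ for swaps of size $(\ell+1)^2$. They also showed that the ratio is unbounded whenever $p<\ell$. This suggests that local search cannot be trusted when there are many groups, such as countries, occupations, or combinations of attributes.

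The known bad instances have no center to spare. We ask whether the failure survives a small change in the number of centers. In data summarization this number is usually flexible, while the representation requirements are not.

### 1.1 Our Results

Our main theorem does not depend on the number of groups. The lower bounds are met exactly.

**Theorem 1** *Let $\mathcal S$ be locally optimal for the $p$-swap heuristic on an instance of* REP-k-MED *with budget $k$. For every integer $h\ge\sum_t r[t]$ such that $k\ge(1+1/p)h$,*
$$\mathrm{cost}(\mathcal S)\le\Big(1+\frac{2h}{k-h/p}\Big)\mathrm{opt}(h)\le 3\,\mathrm{opt}(h).$$

For example, swaps of size two with $50\%$ more centers give ratio $3$, however many groups there are. Both the threshold $1+1/p$ and the ratio are best possible.

**Theorem 2** *Fix an integer $p\ge1$ and a real $\beta\ge1$, and let $k=\lceil\beta h\rceil$.*

*(i) If $\beta<1+1/p$, then for all large $h$ there is an instance with $p+1$ groups in which $\mathrm{opt}(h)=0$ and a locally optimal solution has positive cost.*

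*(ii) If $\beta\ge1+1/p$, then for every $\delta>0$ there are $h$ and an instance with three groups in which $\mathrm{opt}(h)>0$ and a locally optimal solution costs at least $\big(1+\frac{2}{\beta-1/p}-\delta\big)\mathrm{opt}(h)$.*

Together the theorems give the locality gap for every $p$ and $\beta$. At $\beta=1+1/p$ it drops from infinity directly to $3$.

Theorem 1 is a bicriteria guarantee, and it does not improve the worst-case approximation ratio against $\mathrm{opt}(k)$. It does show that the heuristic can be far from $\mathrm{opt}(k)$ in only two situations: when $k$ is close to $\sum_t r[t]$, or when the optimal cost falls steeply just before $k$. The number of such budgets can be bounded.

**Corollary 1** *Let $K$ be an integer with $\sum_t r[t]\le K\le|\mathcal F|/2$ and $\mathrm{opt}(2K)>0$. Put $Q=\mathrm{opt}(K)/\mathrm{opt}(2K)$, and let $\delta>0$. For all but at most $\lceil 2K/p\rceil(1+\log_{1+\delta}Q)$ of the budgets $k\in\{K,\dots,2K\}$, every locally optimal solution costs at most $3(1+\delta)\,\mathrm{opt}(k)$.*

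Suppose that $K$ is large and that doubling the budget improves the optimum by at most a constant factor. Then a constant swap size gives a true $3(1+\delta)$-approximation for $99\%$ of these budgets. Section 2.4 also treats polynomial running time, squared distances, and a wider class of constraints.

### 1.2 Our Techniques

We compare $\mathcal S$ with an optimal solution $\mathcal O$ of size $h$ through test swaps. Closing a facility $x\in\mathcal S$ creates two obligations. To preserve the lower bounds, we open a designated partner of $x$ in $\mathcal O$. To control the cost, we open every facility of $\mathcal O$ whose nearest member of $\mathcal S$ is $x$. Each opening must be paid for by a closing, so the obligations propagate. They form a digraph whose components can be much larger than $p$.

Exactly $k-h$ components are trees. Exchanging a whole tree closes one more facility than it opens. If the tree is small, this exchange is a *voucher*, which can pay for one opening anywhere else.

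A voucher takes up part of the swap that uses it, and a large tree needs vouchers before it yields one. We handle both difficulties with one counting rule: a facility of $\mathcal S$ is left unused only when at least $p$ facilities of $\mathcal O$ are placed in finished swaps. Hence $h/p$ spare centers suffice.

Cycles need a separate argument, since cutting a cycle once can waste a voucher. We walk around each cycle until the pattern of cuts repeats, and average over one period. The vouchers left over bring the ratio below $3$.

### 1.3 Related Work

Korupolu, Plaxton, and Rajaraman (2000) analyzed local search with extra centers for unconstrained $k$-median. Makarychev et al. (2016) did so for $k$-means. For unconstrained $k$-median without extra centers, Arya et al. (2004) proved that the locality gap is $3+2/p$.

For two groups with fixed quotas, Hajiaghayi, Khandekar, and Kortsarz (2012) obtained a constant gap, and Friggstad and Zhang (2016) showed that it tends to $5$ as $p$ grows. Krishnaswamy et al. (2011) showed that small swaps fail when there are many groups. The closest work to ours is that of Zhang et al. (2024), described above.

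The sets that extend to feasible solutions of REP-k-MED form a matroid, so the problem is a case of matroid median. The best published polynomial-time ratio that we know for it is $7.081$, obtained by rounding a linear program and using no extra centers (Krishnaswamy, Li, and Sandeep 2018). Recent preprints give ratio $1+2/e+\varepsilon$ for unconstrained $k$-median in polynomial time (OpenAI 2026), and for matroid median in time that is fixed-parameter tractable in $k$ (Inamdar 2027).

Several of our ingredients come from earlier work. The nearest-facility map and the reassignment in Lemma 3 are from Gupta and Tangwongsan (2008). Ahmadian, Friggstad, and Swamy (2013) combined this map with a partner map into a digraph of the same kind for mobile facility location. That a linear surplus forces short exchange paths is the principle behind the matching algorithm of Hopcroft and Karp (1973). Our first lower bound extends the chain examples of Krishnaswamy et al. (2011) and Zhang et al. (2024). Our second uses star and biclique gadgets like those of Friggstad and Zhang (2016) and Cohen-Addad et al. (2022). The new part is the voucher decomposition and the exact trade-off that it yields.

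## 2 The Approximation Guarantee of the $p$-Swap Heuristic

This section proves Theorem 1. We construct test swaps in Section 2.1, bound their effect on the cost in Section 2.2, and weight them in Section 2.3.

Let $\mathcal S$ be a feasible set of size $k$ such that no neighbor is cheaper by more than $\Delta\ge0$. Theorem 1 needs only $\Delta=0$. Let $\mathcal O$ be optimal for budget $h$. By adding facilities, we may assume $|\mathcal O|=h$. Put $s=k-h$. The hypothesis of Theorem 1 is
$$ps\ge h.\tag{1}$$
For a client $j$, let $s_j\in\mathcal S$ and $o_j\in\mathcal O$ be nearest facilities, at distances $S_j$ and $O_j$. For $o\in\mathcal O$, let $\tau(o)$ be a member of $\mathcal S$ nearest to $o$. We write $[n]=\{1,\dots,n\}$.

### 2.1 Constructing the Test Swaps

Define an injection $\pi:\mathcal O\to\mathcal S$ in three steps. First set $\pi(o)=o$ on $\mathcal O\cap\mathcal S$. Then, within each group, match as many remaining members of $\mathcal O$ as possible to remaining members of $\mathcal S$. Finally extend $\pi$ to an injection arbitrarily. The sets $\{o,\pi(o)\}$ are pairwise disjoint. At least $\min(|\mathcal O\cap\mathcal G_t|,|\mathcal S\cap\mathcal G_t|)\ge r[t]$ of them lie inside $\mathcal G_t$.

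Let $H$ be the digraph with vertex set $\mathcal S$ in which each $o\in\mathcal O$ is an arc from $\pi(o)$ to $\tau(o)$. Loops are allowed, and a facility in $\mathcal S\cap\mathcal O$ appears both as a vertex and as an arc. Every vertex has at most one outgoing arc. Exactly $s$ vertices, the *roots*, have none. So $s$ components of $H$ are trees directed toward a root. Every other component is a directed cycle with trees directed toward it.

**Definition 2** *Let $\emptyset\ne X\subseteq\mathcal S$ and $Y\subseteq\mathcal O$. The pair $(X\mid Y)$ is a* test swap *if $|Y|\le\min(|X|,p)$ and $Y$ contains every arc with an endpoint in $X$. It* closes *$X$ and* opens *$Y$, and its* size *is $|Y|$. A test swap is* balanced *if $|X|=|Y|$. It is a* voucher *if $|X|=|Y|+1$ and $|Y|\le p-1$.*

Adding any new arc to a voucher gives a balanced test swap.

**Lemma 1** *If $(X\mid Y)$ is a test swap, then $(\mathcal S\setminus X)\cup Y$ is a neighbor of $\mathcal S$.*

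**Proof** The set has at most $k$ members, and at most $p$ of them are new. It meets every set $\{o,\pi(o)\}$, because $\pi(o)\in X$ implies $o\in Y$. Hence it contains at least $r[t]$ members of $\mathcal G_t$. □

Algorithm 2 is a device for the analysis. It keeps a *bin* $\mathbb B(x)$ of swaps at each vertex, a pool $\mathbb P$ of vouchers, and a family $\mathbb D$ of finished swaps. All start empty. Initially no vertex is processed, and no arc is waiting or delivered. The size of a family of swaps is the sum of their sizes.

> **Algorithm 2: Collecting and spending vouchers**
>
> Apply the following steps, in any order, until neither applies.
>
> **Step A.** Choose an unprocessed vertex $x$ whose incoming arcs are all delivered, and declare it *processed*. Remove all swaps from $\mathbb B(x)$. Let $X$ be the union of the sets they close and $Y$ the union of the sets they open.
>
> 1. If $|Y|\ge p$, put the removed swaps, unmerged, into $\mathbb D$ and call $x$ *skipped*. If $x$ has an outgoing arc, declare that arc *waiting*.
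> 2. If $|Y|<p$ and $x$ has an outgoing arc $o$, put $(X\cup\{x\}\mid Y\cup\{o\})$ into $\mathbb B(\tau(o))$ and declare $o$ *delivered*.
> 3. If $|Y|<p$ and $x$ is a root, put $(X\cup\{x\}\mid Y)$ into $\mathbb P$.
>
> **Step B.** Choose a waiting arc $o$ and a voucher $(X\mid Y)\in\mathbb P$. Remove the voucher from $\mathbb P$ and put $(X\mid Y\cup\{o\})$ into $\mathbb B(\tau(o))$. The arc $o$ stops waiting and is *delivered*.

Each step processes a vertex or delivers an arc, so the procedure stops. It maintains three invariants.

- **(a)** Each delivered arc is opened by exactly one stored swap. Each processed, unskipped vertex is closed by exactly one. No other arc or vertex occurs in a stored swap.
- **(b)** A delivered arc whose head $x$ is unprocessed is opened by a swap in $\mathbb B(x)$.
- **(c)** The members of the bins and of $\mathbb D$ are balanced test swaps. The members of $\mathbb P$ are vouchers.

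Invariants (a) and (b) follow directly from the steps. For (c), consider Step A. By (a) and (c), we have $|X|=|Y|$. By (b), the set $Y$ contains all arcs entering $x$. So case 2 creates a balanced test swap and case 3 creates a voucher. Step B adds a new arc to a voucher.

No vertex on a cycle is ever processed, since its predecessor on the cycle would have to be processed first.

From now on, $\mathbb B(x)$, $\mathbb P$ and $\mathbb D$ refer to the final state. The *room* of a voucher $T$ is $R_T=p-\mathrm{size}(T)\in[p]$. Put $R=\sum_{T\in\mathbb P}R_T$. For a cycle $Z$ of $H$, put
$$W_Z=\sum_{x\in Z}\big(1+\mathrm{size}(\mathbb B(x))\big),\qquad W=\sum_Z W_Z.$$

**Lemma 2** *At termination, every arc not on a cycle is delivered, and $R-W\ge ps-h\ge 0$.*

**Proof** Let $n_r$, $n_s$ and $n_w$ count the processed roots, the skipped vertices and the waiting arcs. Every step preserves
$$|\mathbb P|=n_r-n_s+n_w,\qquad \mathrm{size}(\mathbb D)\ge p\,n_s.\tag{2}$$

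Suppose that a vertex $x$ not on a cycle is unprocessed at termination. Among the unprocessed vertices with a directed path to $x$, take one farthest from $x$. Step A does not apply to it, so it has an undelivered incoming arc. The tail of this arc is processed, so the arc is waiting. Thus the component of $x$ contains a waiting arc. Applying this to the unprocessed roots gives $n_w\ge s-n_r$.

Assume $n_w\ge1$. Step B does not apply, so $\mathbb P$ is empty. By (2), $n_s=n_r+n_w\ge s$, and therefore $\mathrm{size}(\mathbb D)\ge ps\ge h$. But a waiting arc is not delivered, so (a) gives $\mathrm{size}(\mathbb D)\le h-1$. This is a contradiction.

Hence no arc is waiting. It follows that all vertices off the cycles are processed and their outgoing arcs are delivered. In particular, $|\mathbb P|=s-n_s$. Counting arcs gives $h=\mathrm{size}(\mathbb D)+\mathrm{size}(\mathbb P)+W$. Therefore
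$$R=p(s-n_s)-\mathrm{size}(\mathbb P)\ge ps-\mathrm{size}(\mathbb D)-\mathrm{size}(\mathbb P)=ps-h+W.\qquad□$$

### 2.2 Estimating the Increased Costs

Put $L_j=2O_j$ for each client $j$. For $X\subseteq\mathcal S$ and $Y\subseteq\mathcal O$, define
$$g(Y)=\sum_{j:\,o_j\in Y}(S_j-O_j),\qquad L(X,Y)=\sum_{j:\,s_j\in X,\ o_j\notin Y}L_j,\qquad L(X)=\sum_{j:\,s_j\in X}L_j.$$
Let $\Gamma=g(\mathcal O)=\mathrm{cost}(\mathcal S)-\mathrm{cost}(\mathcal O)$.

**Lemma 3** *Every test swap $(X\mid Y)$ satisfies $g(Y)\le L(X,Y)+\Delta\le L(X)+\Delta$.*

**Proof** We assign each client $j$ to a member of $(\mathcal S\setminus X)\cup Y$.

(i) If $o_j\in Y$, assign $j$ to $o_j$. Its cost changes by $O_j-S_j$.

(ii) If $o_j\notin Y$ and $s_j\notin X$, leave $j$ at $s_j$.

(iii) If $o_j\notin Y$ and $s_j\in X$, assign $j$ to $\tau(o_j)$. This facility is not in $X$, since otherwise $Y$ would contain $o_j$. Moreover,
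$$d(j,\tau(o_j))\le O_j+d(o_j,s_j)\le S_j+2O_j,$$
so the cost of $j$ grows by at most $L_j$.

The total change is at most $L(X,Y)-g(Y)$. By Lemma 1, it is at least $-\Delta$. □

A voucher satisfies a stronger inequality, because it can open one more facility.

**Lemma 4** *Suppose that $h>p$ and $\Gamma\ge0$. Every voucher $(X\mid Y)$ satisfies $g(Y)+\Gamma/h\le L(X)+2\Delta$.*

**Proof** Let $n=h-|Y|$, so $1\le n\le h$. Apply Lemma 3 to $(X\mid Y\cup\{o\})$ for each of the $n$ arcs $o\notin Y$. A client counted in $L(X,Y)$ is counted in exactly $n-1$ of the terms $L(X,Y\cup\{o\})$. Summing gives
$$n\,g(Y)+\Gamma-g(Y)\le(n-1)L(X,Y)+n\Delta.$$
Add the inequality $g(Y)\le L(X,Y)+\Delta$ for the voucher itself, and divide by $n$. This gives $g(Y)+\Gamma/n\le L(X,Y)+2\Delta$, which implies the claim. □

### 2.3 Weighting the Test Swaps

**Lemma 5** *There is a finite family of test swaps with nonnegative weights such that*

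*(i) every arc is opened with total weight exactly $1$,*

*(ii) every vertex is closed with total weight at most $1$, and*

*(iii) the vouchers in the family have total weight at least $s-h/p$.*

We first treat one cycle, using one voucher repeatedly. An arc or vertex *belongs to* a cycle $Z$ if it lies on $Z$ or occurs in a swap in the bin of a vertex of $Z$. Exactly $W_Z$ arcs belong to $Z$.

**Claim 1** *For every cycle $Z$ and voucher $T\in\mathbb P$, there are a number $u\le W_Z/R_T$ and a finite weighted family of test swaps with these properties. Arcs belonging to $Z$ are opened with weight exactly $1$. Vertices belonging to $Z$ are closed with weight at most $1$. Every arc and vertex of $T$ is used with weight exactly $u$. Nothing else is used.*

**Proof** Suppose that $W_Z\le p$. Merge all bins on $Z$ with the vertices and arcs of $Z$. By Lemma 2 and invariant (b), the result is a balanced test swap. Give it weight $1$ and take $u=0$.

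Now suppose that $W_Z>p$. We define a *stage* starting at any vertex $x_0\in Z$. Let $x_1,x_2,\dots$ be the vertices that follow $x_0$ around $Z$, and let $e_i$ be the arc leaving $x_i$. Start with the balanced test swap $V$ obtained by adding $e_0$ to $T$. For $i=1,2,\dots$, proceed as follows.

- If $\mathrm{size}(V)+\mathrm{size}(\mathbb B(x_i))<p$, merge the swaps of $\mathbb B(x_i)$, the vertex $x_i$ and the arc $e_i$ into $V$.
- Otherwise output $V$ and, separately, each swap of $\mathbb B(x_i)$. The stage *ends at* $x_i$.

A stage does not alter the bins. If it reaches $i=|Z|$, the sum tested is $\mathrm{size}(T)+W_Z>p$. So the stage ends at some $i\le|Z|$, and nothing is merged into $V$ twice. Every arc entering $x_i$ is either $e_{i-1}$ or is opened in $\mathbb B(x_i)$. Hence $V$ remains a balanced test swap.

A stage ending at $x_i$ uses each of the following exactly once: the voucher $T$, the arcs $e_0,\dots,e_{i-1}$, the bins of $x_1,\dots,x_i$, and the vertices $x_1,\dots,x_{i-1}$. Its output has size at least $p$. So it opens at least $R_T$ arcs belonging to $Z$.

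The map from the start of a stage to its end acts on the finite set $Z$, so it has a periodic orbit. Suppose that this orbit consists of $n$ stages, which together go around $Z$ exactly $N\ge1$ times. These stages use each arc and each bin of $Z$ exactly $N$ times, each vertex of $Z$ at most $N$ times, and $T$ exactly $n$ times. Counting the opened arcs that belong to $Z$ gives $nR_T\le NW_Z$. Give every output swap weight $1/N$, and take $u=n/N$. □

**Proof (of Lemma 5)** Give each swap of $\mathbb D$ weight $1$. If $\mathbb P$ is empty, then $R=0$. Lemma 2 then gives $W=0$ and $ps=h$, so $\mathbb D$ has all three properties.

Otherwise, for every cycle $Z$ and every $T\in\mathbb P$, add the family of Claim 1 with its weights multiplied by $R_T/R$. These multipliers sum to $1$ for each $Z$. So (i) and (ii) hold for the arcs and vertices that belong to cycles.

At this point the arcs and vertices of a voucher $T$ are used with a common weight
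$$u_T\le\sum_Z\frac{R_T}{R}\cdot\frac{W_Z}{R_T}=\frac WR\le1.$$
Add $T$ itself with weight $1-u_T$. By Lemma 2 and invariant (a), properties (i) and (ii) now hold everywhere. Since $R\le p|\mathbb P|$, Lemma 2 also gives
$$\sum_{T\in\mathbb P}(1-u_T)\ge|\mathbb P|\,\frac{R-W}{R}\ge\frac{R-W}{p}\ge s-\frac hp.\qquad□$$

Put $\rho=h/(k-h/p)$. By (1), $\rho\le1$.

**Lemma 6** $\Gamma\le\rho\big(\sum_{j\in\mathcal C}L_j+2k\Delta\big)$.

**Proof** This is clear if $\Gamma<0$. If $h\le p$, then $\mathcal O$ is a neighbor of $\mathcal S$, so $\Gamma\le\Delta\le2\rho k\Delta$.

In the remaining case, take the family of Lemma 5. Its total weight is at most $k$, because every test swap closes a vertex. Apply Lemma 4 to its vouchers and Lemma 3 to its other swaps. The weighted sum of these inequalities gives
$$\Gamma+\Big(s-\frac hp\Big)\frac{\Gamma}{h}\le\sum_{j\in\mathcal C}L_j+2k\Delta.$$
The left side equals $\Gamma/\rho$. □

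With $\Delta=0$ and $L_j=2O_j$, Lemma 6 gives $\mathrm{cost}(\mathcal S)\le(1+2\rho)\,\mathrm{opt}(h)$. This proves Theorem 1.

### 2.4 Consequences

**Proof (of Corollary 1)** Let $s=\lceil2K/p\rceil$. For $K+s\le k\le2K$, Theorem 1 applies with $h=k-s$. It bounds every locally optimal solution by $3\,\mathrm{opt}(k-s)$. So a budget $k$ can be exceptional only if $k<K+s$ or $\mathrm{opt}(k-s)>(1+\delta)\,\mathrm{opt}(k)$.

There are at most $s$ budgets of the first kind. Within one residue class modulo $s$, the ratios $\mathrm{opt}(k-s)/\mathrm{opt}(k)$ are at least $1$, and their product is at most $Q$. Each class therefore contains at most $\log_{1+\delta}Q$ budgets of the second kind. □

The next three statements keep the hypotheses of Theorem 1 on $h$, $k$ and $p$.

**Running time.** Fix $\eta\in(0,1)$, and accept a neighbor only if it saves more than $\Delta=\eta\,\mathrm{cost}(\mathcal S)/(2k)$. Each iteration multiplies the cost by at most $1-\eta/(2k)$ and examines $|\mathcal F|^{O(p)}$ sets of size $k$. For rational distances and fixed $p$, the running time is polynomial in the input length and $1/\eta$. By Lemma 6, the output costs at most $\frac{1+2\rho}{1-\eta}\,\mathrm{opt}(h)$.

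**Squared distances.** Suppose that the objective is $\sum_jd(j,\mathcal S)^2$. Lemmas 3, 4 and 6 hold with $S_j^2-O_j^2$ in the definition of $g$ and with $L_j=(S_j+2O_j)^2-S_j^2$. Let $a=(\sum_jS_j^2)^{1/2}$ and $b=(\sum_jO_j^2)^{1/2}$. For a locally optimal solution, Lemma 6 and the Cauchy–Schwarz inequality give $a^2-b^2\le4\rho\,b(a+b)$. Hence the ratio is at most $(1+4\rho)^2\le25$.

**Other constraints.** The groups enter the proof only through $\pi$ and Lemma 1. Suppose that the lower bounds are replaced by the requirement to contain a base of a *strongly base orderable* matroid of rank at most $h$. In such a matroid, any two bases $B'$ and $B$ admit a bijection $\pi:B'\to B$ such that $(B\setminus\pi(U))\cup U$ is a base for every $U\subseteq B'$.

Choose bases $B'\subseteq\mathcal O$ and $B\subseteq\mathcal S$, and extend $\pi$ to an injection from $\mathcal O$ to $\mathcal S$. Lemma 1 follows by taking $U=B'\cap\pi^{-1}(X)$, so the bound of Theorem 1 still holds. This covers transversal matroids (Schrijver 2003), and thus overlapping groups when each center counts toward only one of its groups.

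## 3 The Locality Gap of the $p$-Swap Heuristic

This section proves Theorem 2.

### 3.1 Below the Threshold

Let $\beta<1+1/p$ and $s=k-h$. For large $h$ we have $h\ge(s+1)p+1$. The instance has the following locations, any two of which are at distance $1$.

- A depot has no client and holds the facilities $x_{a,0}$ for $a\in[s+1]$.
- For each $a\in[s+1]$ and $i\in[p]$, a location holds one client and two facilities $x_{a,i}$ and $o_{a,i}$.
- A target holds one client and a facility $o^*$.
- Each of $h-(s+1)p-1$ padding locations holds one client and one facility.

For $i\in[p]$, let $\mathcal G_i=\{x_{a,i-1},o_{a,i}:a\in[s+1]\}$ and $r[i]=s+1$. The other facilities form $\mathcal G_{p+1}$, with $r[p+1]=1$.

The facilities $o_{a,i}$, the facility $o^*$ and the padding facilities meet all lower bounds. There are $h$ of them and their cost is $0$, so $\mathrm{opt}(h)=0$. Let $\mathcal S$ consist of all the $x_{a,i}$, for $0\le i\le p$, and the padding facilities. It is feasible, has size $k$, and has cost $1$.

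Let $\mathcal S'$ be a cheaper feasible set. Its cost is $0$, so it contains $o^*$ and all padding facilities. Let $u_i$ count the facilities $o_{a,i}$ in $\mathcal S'$, and let $v_i$ count the facilities $x_{a,i}$ missing from $\mathcal S'$. For $i\in[p]$, the lower bound on $\mathcal G_i$ gives $v_{i-1}\le u_i$. Since every client has an open facility at its own location, we also have $v_i\le u_i$.

As $|\mathcal S'|\le|\mathcal S|$, every $m\in[p]$ satisfies
$$1+\sum_{i=1}^pu_i\le\sum_{i=0}^{m-1}v_i+\sum_{i=m}^pv_i\le\sum_{i=1}^mu_i+\sum_{i=m}^pu_i=u_m+\sum_{i=1}^pu_i.$$
Thus $u_m\ge1$ for every $m$. Counting $o^*$, we get $|\mathcal S'\setminus\mathcal S|\ge p+1$. Hence $\mathcal S$ is locally optimal, which proves part (i).

### 3.2 At and Above the Threshold

Let $\beta\ge1+1/p$. Choose integers $m\ge1$ and $b>p$, and put
$$h=2mp+b,\qquad n=\lceil\beta h\rceil-2m,\qquad A=2(b-p).$$
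The instance consists of $2m$ stars and one grid.

- Each star has a hub facility and $p$ leaves, joined to the hub by edges of length $A$. Every leaf holds a client and a facility. There are $m$ stars of type 1 and $m$ of type 2.
- The grid has facilities $x_1,\dots,x_n$ and $z_1,\dots,z_b$. For each $(i,a)\in[n]\times[b]$, a client is joined to $x_i$ and to $z_a$ by edges of length $1$.

Within each star and within the grid, we use shortest-path distances. All other distances are $2A+4$.

The group $\mathcal G_1$ contains the hubs of type 1 and the leaves of type 2. The group $\mathcal G_2$ contains the hubs of type 2 and the leaves of type 1. The grid facilities form $\mathcal G_3$. The lower bounds are $m$, $m$ and $1$.

The leaves and the $z_a$ form a solution of size $h$ that meets the lower bounds and costs $nb$. Every grid client pays at least $1$ in any solution, so $\mathrm{opt}(h)=nb$. Let $\mathcal S$ consist of the hubs and the $x_i$. It is feasible, has size $k$, and costs $nb+2mpA$.

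Consider a neighbor $\mathcal S'$ of $\mathcal S$. It cannot close a hub and open all $p$ leaves of that hub. If it did, all its new facilities would lie outside the hub's group, and that group would have fewer than $m$ open facilities. We now bound the change in cost.

(i) A star that keeps its hub and opens $u$ leaves changes its cost by $-uA$.

(ii) A star that loses its hub and opens $u$ leaves has $u<p$. Each of its other clients pays at least $2A$. Its cost changes by at least $A-uA$.

(iii) No grid client improves. If $x_i$ is closed, at least $b-p$ of its clients have no open facility at distance $1$, and each of them pays at least $3$. So each closed $x_i$ adds at least $A$.

Summing gives
$$\mathrm{cost}(\mathcal S')-\mathrm{cost}(\mathcal S)\ge A\big(|\mathcal S\setminus\mathcal S'|-|\mathcal S'\setminus\mathcal S|\big)\ge0.$$
Thus $\mathcal S$ is locally optimal, and
$$\frac{\mathrm{cost}(\mathcal S)}{\mathrm{opt}(h)}=1+2\Big(1-\frac pb\Big)\frac{2mp}{n}.$$
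For fixed $b$, the quotient $n/(2mp)$ tends to $\beta-1/p$ as $m$ grows. Choosing first $b$ and then $m$ large proves part (ii).

## 4 Conclusions

We determined the locality gap of the $p$-swap heuristic for representative $k$-median for every swap size and every proportion of extra centers. When the number of groups is unrestricted, a $1/p$ fraction of extra centers is exactly what local search needs, and it already gives ratio $3$.

Two questions remain open. Our proof uses one partner map for all test swaps, and we do not know whether the same trade-off holds for every matroid. Our results also leave open whether, without extra centers, polynomial-time algorithms can approximate the problem with arbitrarily many groups as well as ordinary $k$-median.
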